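# Halving the Item Set: Short Proofs for the Fractional Knapsack Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Fractional Knapsack Problem with Penalties, part of an item may be packed at a loss of profit. Malaguti, Monaci, Paronuzzi and Pferschy obtained two algorithmic theorems for this problem: an approximation scheme, and an $O(n^{3/2}W)$ exact algorithm for convex profit functions, where $n$ is the number of items and $W$ is the capacity. We prove both, with better time bounds, by cutting the item set in half. For convex profits and integer weights and capacity, one of the two halves need not contain a split item. This gives a one-line recursion that is evaluated in $O(nW\log n)$ time. For arbitrary profits whose inverses can be computed, as the original theorem also assumes, a single induction gives an approximation scheme with $O(n\log^4 n/\varepsilon^2)$ operations instead of $O(n^4/\varepsilon^2)$. The proofs are self-contained.

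**Keywords:** knapsack problem, split items, dynamic programming, divide and conquer, approximation scheme.

## 1 Introduction

Many packing decisions can be carried out in part, provided that one pays for the splitting. The *Fractional Knapsack Problem with Penalties* (FKPP) of Malaguti et al. [8] models this option within the 0-1 Knapsack Problem (KP).

An instance consists of a capacity $W$ and items $N=\{1,\dots,n\}$. Item $j$ has a weight $0<w_j\le W$, a profit $p_j>0$, and a profit function $F_j:[0,1]\to\mathbb R$ with
$$F_j(0)=0,\qquad F_j(1)=p_j,\qquad F_j(x)\le p_jx .$$
The function may be discontinuous. As in [8], each of its values can be computed in constant time. The goal is to determine
$$z^*=\sup\Big\{\sum_{j\in N}F_j(x_j)\;:\;\sum_{j\in N}w_jx_j\le W,\quad x\in[0,1]^N\Big\}.$$
Item $j$ is called *split* if $0<x_j<1$. We assume $n\ge2$, since a single item is simply packed whole.

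**Literature review.** Casazza and Ceselli [2] met FKPP with linear penalties as a pricing problem. They try every item as the split one and solve a KP on the others, in $O(n^2W)$ time overall. Malaguti et al. [8] proved the following two results, numbered as in their preprint.

- *Theorem 3 of [8].* FKPP has a Fully Polynomial Time Approximation Scheme (FPTAS) if the inverse profit functions can be evaluated in polynomial time. The scheme takes $O(n^4/\varepsilon^2)$ operations. The proof builds a Multiple-Choice Knapsack instance and invokes a known algorithm for it.
- *Theorem 4 of [8].* For convex profit functions and integer weights and capacity, an optimum is computed in $O(n^{3/2}W)$ time. The proof shows that one split item suffices and that it uses an integer amount of capacity. It then shares work among the $n$ subproblems by means of blocks of $\sqrt n$ items.

Goldberg, Poss and Marmor [5] still quote $O(n^{3/2}W)$ for general convex profits. They give a dynamic program as fast as the profit-indexed one for KP, but only for functions with two linear pieces, the first of them flat. Slavík and Švígler [12] solve a convex allocation problem by enumerating the split item. Kovalev [7] revisited the FPTAS of [8]. We have not been able to consult that note and make no comparison with it.

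The tools used below are known. The vertex argument of Section 2 is classical [9] and also appears in [5]. Halving as a way to handle all "leave one item out" subproblems is algorithmic folklore, and our bottom-up form resembles the combination step of fast polynomial interpolation [4, Ch. 10]. Trimming lists of partial solutions goes back to Ibarra and Kim [6] and Sahni [11]. Merging geometrically rounded lists along a balanced tree is used for KP by Chan [3]; see also the monograph [10] for background.

**Paper contribution.** We reprove both theorems under their original hypotheses, using different algorithms.

1. Section 3 gives an FPTAS, for computable inverses, with $O(n\log^4 n/\varepsilon^2)$ operations. One induction replaces the auxiliary instance, the imported algorithm, and the translation of solutions between instances. The original proof is already short, so here the gain in simplicity is modest and the larger gain is in running time.
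2. Section 4 contains the main simplification. The convex case with integer weights and capacity is solved in $O(nW\log n)$ time by a single identity, equation (3). It needs no blocks or tuning parameter, no integrality lemma, no search over the size of the split part, and no separate treatment of solutions without a split item.

## 2 Structural results

A *solution on* $L\subseteq N$ is a vector $x\in[0,1]^L$. Its weight is $w(x)=\sum_{j\in L}w_jx_j$ and its profit is $F(x)=\sum_{j\in L}F_j(x_j)$. For a set $S$ of items, $w(S)$ and $p(S)$ denote the total weight and profit. Let $p_{\max}=\max_jp_j$. Every item fits on its own, so $p_{\max}\le z^*$.

Both algorithms work on the *halving tree*. Its root is $N$. Each node $L$ with $|L|\ge2$ is partitioned into children $L_1$ and $L_2$, of sizes $\lceil |L|/2\rceil$ and $\lfloor |L|/2\rfloor$. The tree has $2n-1$ nodes and $h=\lceil\log_2n\rceil+1$ levels, and the sets on any one level are disjoint.

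The following fact, Theorem 1 of [8], is needed only in Section 4.

**Lemma 1.** *If every $F_j$ is convex, then for each feasible $x$ there is a feasible $y$ with $F(y)\ge F(x)$ and at most one split item.*

**Proof.** Write $x$ as a convex combination of vertices of the feasible polytope. By convexity of $F$, one of these vertices, $y$, satisfies $F(y)\ge F(x)$. At $y$, some $n$ linearly independent constraints are tight, and at most one of them is the capacity constraint. Hence at least $n-1$ coordinates of $y$ equal $0$ or $1$. □

## 3 An FPTAS for the general case

As in [8], assume that the inverse values
$$\varphi_j(p)=\min\{x\in[0,1]:F_j(x)\ge p\}\qquad(0\le p\le p_j)$$
exist and can be computed in polynomial time. Fix a rational $\varepsilon\in(0,1)$ and set
$$b=p_{\max}/n,\qquad U=(n+1)\,p_{\max},\qquad \delta=\varepsilon/(2h).$$

In this section we consider only solutions in which every $F_j(x_j)\ge0$. Nothing is lost, because any other coordinate can be reset to $0$. Give each item a fixed bonus $b$, and define the *score* of a solution $x$ on $L$ as
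$$s(x)=F(x)+|L|\,b .$$
Scores add when solutions on disjoint sets are joined, and they all lie in $[b,U]$.

The *thresholds* are the numbers $b(1-\delta)^{-i}$, $i=0,1,\dots$, that do not exceed $U$. Their number is
$$m\le 1+\delta^{-1}\ln\big(n(n+1)\big)=O(\varepsilon^{-1}\log^2n).$$
For any score $u$, the largest threshold not exceeding $u$ is at least $(1-\delta)u$.

**Algorithm 1.** Build a list $\mathcal S_L$ for each node $L$, from the leaves upwards.

1. The *candidates* at a leaf are all solutions on that leaf. The candidates at any other node are the pairs in $\mathcal S_{L_1}\times\mathcal S_{L_2}$, viewed as solutions on $L$.
2. For each threshold $t$, put into $\mathcal S_L$ a lightest candidate of score at least $t$, if there is one. At the leaf $\{j\}$ this candidate is $\varphi_j(t-b)$, and it exists exactly when $t-b\le p_j$.
3. Return the most profitable member of $\mathcal S_N$ whose weight is at most $W$.

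**Theorem 1.** *If the values $\varphi_j(p)$ exist and can be computed in polynomial time, Algorithm 1 is an FPTAS for FKPP. It returns a feasible solution of profit at least $(1-\varepsilon)z^*$. It uses $O(n\log^2n/\varepsilon)$ evaluations of the $\varphi_j$ and $O(n\log^4n/\varepsilon^2)$ other operations.*

**Proof.** We claim that, if the subtree rooted at $L$ has at most $\ell$ levels, then for every solution $x$ on $L$ there is a $y\in\mathcal S_L$ with
$$w(y)\le w(x)\qquad\text{and}\qquad s(y)\ge(1-\delta)^{\ell}s(x).\tag{1}$$
First, some candidate satisfies these inequalities with exponent $\ell-1$. At a leaf, take $x$ itself. At any other node, apply induction to the two halves of $x$ and join the results. Now let $t$ be the largest threshold reached by this candidate. The solution kept for $t$ is no heavier, and it has at least $1-\delta$ times the score. This proves (1).

At the root the bonuses total $p_{\max}$, and $(1-\delta)^h\ge1-\varepsilon/2$. Hence, for every feasible $x$, some feasible $y\in\mathcal S_N$ satisfies
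$$F(y)\;\ge\;\Big(1-\frac\varepsilon2\Big)\big(F(x)+p_{\max}\big)-p_{\max}\;\ge\;F(x)-\varepsilon z^*,$$
because $F(x)\le z^*$ and $p_{\max}\le z^*$. Taking the supremum over $x$ gives the guarantee.

Each leaf needs at most $m$ evaluations of $\varphi_j$ and of $F_j$. Each other node has at most $m^2$ candidates, each represented by its weight, its score and two pointers. These can be processed in $O(m^2)$ operations. Sort $\mathcal S_{L_2}$ by score. For each member of $\mathcal S_{L_1}$, scan this list together with the thresholds, offering every pair to the largest threshold it reaches. One downward pass over the thresholds then completes Step 2.

The total is $O(nm^2)$ operations, and all numbers involved have polynomial encoding length. □

## 4 Dynamic Programming for the convex case

From now on $W$ and all $w_j$ are integers, as in [8]. A *table* is a function $T:\{0,\dots,W\}\to\mathbb R$.

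### 4.1 Adding whole items to a table

For a table $T$ and a set $R$ of items, define
$$(T\oplus R)(c)=\max\big\{\,T(c-w(S))+p(S)\;:\;S\subseteq R,\ w(S)\le c\,\big\}.\tag{2}$$
This table is computed in $O(|R|\,W)$ time by Bellman's update [1]: for each $j\in R$ in turn, set
$$T(c):=\max\{T(c),\;T(c-w_j)+p_j\}\qquad\text{for }c=W,W-1,\dots,w_j .$$
The two terms correspond to $j\notin S$ and $j\in S$, so (2) follows by induction on $|R|$.

### 4.2 A halving recursion for FKPP

For $c=0,\dots,W$, let $V_L(c)$ be the supremum of $F(x)$ over all solutions $x$ on $L$ that have weight at most $c$ and at most one split item. The whole algorithm is the identity
$$\boxed{\;V_L=\max\{\,V_{L_1}\oplus L_2,\;\;V_{L_2}\oplus L_1\,\}\;}\tag{3}$$
in which the maximum is taken entry by entry.

**Algorithm 2.** `HALVE`$(L)$

1. If $L=\{j\}$, return the table $c\mapsto\max\{0,\;F_j(\min\{1,c/w_j\})\}$.
2. Otherwise, return $\max\{\,$`HALVE`$(L_1)\oplus L_2,\;$ `HALVE`$(L_2)\oplus L_1\,\}$.

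**Theorem 2.** *Let the weights and the capacity be integers, and let each $F_j$ be convex or non-decreasing. Then* `HALVE`$(N)$ *computes $V_N$ in $O(nW\log n)$ time, and a solution attaining $V_N(W)$ is obtained within the same bound. If all $F_j$ are convex, this solution is optimal for FKPP.*

**Proof.** A convex or non-decreasing function on the interval $[0,\min\{1,c/w_j\}]$ is largest at an endpoint. So Step 1 returns $V_{\{j\}}$.

A solution on $L$ has at most one split item if and only if it is integral on one half and has at most one split item on the other. Suppose that it is integral on $L_2$ and packs $S\subseteq L_2$. The capacity left for $L_1$ is the integer $c-w(S)$, and the best profit available there is $V_{L_1}(c-w(S))$. Maximizing over $S$ gives $(V_{L_1}\oplus L_2)(c)$. The other case is symmetric. This proves (3), and hence the correctness of Step 2.

Node $L$ costs $O(|L|\,W)$ time. Each level of the tree therefore costs $O(nW)$, and there are $h=O(\log n)$ levels. Recording the winner of each maximum and tracing these choices back yields a solution attaining $V_N(W)$.

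If all $F_j$ are convex, Lemma 1 gives $V_N(W)=z^*$. □

Since $\log n=O(\sqrt n)$, Theorem 2 contains the bound of Theorem 4 of [8]. It also covers the wider setting of Section 4 of that paper, where the profits are non-decreasing and some optimal solution is known to have at most one split item. The same run gives the values for all integer capacities up to $W$. The price is memory: computing the values depth first keeps $O(\log n)$ tables, whereas the algorithm of [8] keeps a constant number.

**Observation 1.** Identity (3) holds for every partition of $L$ into two nonempty sets. Any binary tree can therefore be used, at cost $O(W\sum_L|L|)$. Removing one item at a time gives $O(n^2W)$, the bound of [2]. Removing blocks of about $\sqrt n$ items, and then single items within each block, gives $O(n^{3/2}W)$, the bound of [8]. The two earlier running times thus correspond to unbalanced trees.

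## 5 Conclusions

Both algorithmic theorems of [8] follow from cutting the item set in half. When the inverse profits are computable, the solutions of the two halves are joined and trimmed, which yields an FPTAS. When the profits are convex and the weights and capacity are integers, one half can be kept integral, which yields an exact $O(nW\log n)$ algorithm. We have not tested the algorithms computationally. We also leave open whether an equally elementary method attains Bellman's $O(nW)$ bound for all convex profit functions.
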